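# Moving Big Data to Several Data Centers: Polylogarithmic Competitiveness with O(k) Sites

Claude

*Autonomous unpublished manuscript*

***Abstract*—Files are generated at different locations and shrink or expire over time. In every time slot, all retained files must be aggregated at no more than $k$ data centers. Moving a file costs its current size times a metric distance, storage prices are uniform, and links have no capacity limits. We give a randomized online algorithm that uses $O(k)$ data centers and pays $O(\log^3 2k)$ times the offline optimum for $k$ data centers. This holds in every finite metric and for every pattern of arrival and expiry, without lookahead. In metrics of bounded doubling dimension the ratio is constant. The extra data centers matter: by a reduction from the generalized $k$-server problem, an algorithm limited to $k$ data centers can be forced to a ratio that is a tower of height about $k/2$, even on a line. We also give a deterministic algorithm with $O(k)$ data centers. When a uniform fee per data center replaces the limit, we obtain a constant ratio in bounded dimension with no extra resources.**

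***Index Terms*—Data Migration, Online Algorithms, Resource Augmentation, Dynamic Clustering**

## I. Introduction

Data produced around the world must be brought together before it can be analyzed, and each relocation is charged by the byte. Zhang *et al.* [1] formulated this as an online problem. In their model, changing the aggregation point moves all the history that is still retained. The price of a change is therefore set by the input itself: it rises as data arrives and falls as data expires.

Their model has a single aggregation point, and their competitive ratios depend on ratios between cost terms of the instance. Later analytics systems work across several sites [2]. We ask whether data can be kept at a few sites, online, at a cost close to optimal for every network, traffic pattern and retention policy.

With several sites, an algorithm must also decide which files to store together. That decision determines how expensive each site will be to move, and deletions can later make it a poor one.

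We study metric transfer prices, with uniform storage prices and no link capacities. Let $b$ be the doubling dimension of the metric, and put
$$L(k)=\min\{\ln 3k,\ b\ln 3b\}.$$
We prove the following.

▷ A randomized algorithm with at most $214k$ sites is $O(L(k)^3)$-competitive against the optimum with $k$ sites (Theorem 3). This is the main result. The ratio is polylogarithmic in $k$ on every network, and constant on a line, a plane or a sphere.

▷ With exactly $k$ sites, a randomized ratio of 9 is attainable for $k=1$. For larger $k$, some finite subsets of the line force a ratio that is a tower of height about $k/2$ (Theorems 1 and 2). The lower bound uses a recent theorem of Celli *et al.* [3]. On the line, a constant factor more sites thus reduces the ratio from a tower to a constant.

▷ A deterministic algorithm with $O(k)$ sites is $O(L(k)^6)$-competitive (Theorem 4).

▷ Suppose the number of sites is unrestricted, but in each slot every occupied site pays the same fee. On $n$ data centers, a randomized algorithm is then $O(L(n)^3)$-competitive against an optimum that pays the same fees (Theorem 5).

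Sec. II reviews earlier work and Sec. III defines the problem. Sec. IV treats exactly $k$ sites, Sec. V develops the three algorithms, and Sec. VI concludes.

## II. Related Work

Zhang *et al.* [1] allow unequal storage prices and limited upload capacities, which we do not. Their ratios are $\epsilon(1+\max\{\beta_1,1/\beta_2\})$ without lookahead and $1+\frac{\kappa}{(l+1)\lambda}$ with lookahead $l$. Here $\epsilon$ and $\kappa/\lambda$ depend on the instance, and $\beta_1,\beta_2$ are tuning parameters.

Page migration [4] and $k$-page migration [5] move objects of one fixed size. Coester, Huang and Mitzenmacher [6] treat batches of clients and obtain an $O(\log^2 k)$ ratio for $k$-median clustering with movement costs, through a reduction to the $k$-server problem. In these problems, the cost of moving a center does not depend on what has been assigned to it.

Streaming and incremental $k$-median algorithms [7], [8] merge weighted clusters using extra centers, but their points never leave. Consistent clustering [9] counts changes of centers. Facility location with deletions [10] compares with a static optimum for the surviving clients.

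Several of our tools have earlier sources. Passing from a distribution over offline solutions to an online algorithm by minimax appears in [3] and [11]; we apply it one action at a time. Derandomizing by running an algorithm against its own distribution follows [12] and [3]. Our grouping rule trades distance against the logarithm of size, and draws on exponential-shift clustering [13] and on level potentials for dynamic set cover [14]. The counting argument uses filtering [15] and a net count of the kind used for net-trees [16].

To our knowledge, no earlier work bounds the competitive ratio independently of the input when several sites carry their own data and that data can expire arbitrarily.

## III. The Multi-Site Data Migration Problem

### A. System Model

The data centers form a metric space $(X,d)$ with $n\ge2$ points and smallest positive distance $d_0$. Write $B(x,r)$ for a closed ball. Let $b\ge1$ be such that every ball is covered by $2^b$ balls of half its radius.

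Time is slotted, and finitely many indivisible files arrive in each slot. File $i$ appears at its *origin* $o_i\in X$. From then on its size $m_i(t)$ is nonincreasing, and it is *live* while its size is positive. The arrivals and sizes for slot $t$ are revealed at the start of that slot. The age-dependent retention weights of [1] are a special case.

A source outside $X$ can first upload to its nearest data center, provided the metric extends to the sources. By the triangle inequality, this turns a ratio $c$ into at most $2c+1$.

### B. Problem Formulation

In slot $t$, a solution places each live file at a point $p_i(t)$ and pays
$$\sum_i m_i(t)\,d\big(p_i(t-1),p_i(t)\big),$$
where the previous position of a new file is its origin. A point holding a live file is a *site*. Let $\mathrm{OPT}_k$ be the least total cost of a solution with at most $k$ sites in every slot.

An online algorithm is *$c$-competitive* against $\mathrm{OPT}_k$ if its expected cost is at most $c\cdot\mathrm{OPT}_k$ on every input fixed in advance. We let algorithms move a file several times within a slot, since shortcutting such moves only lowers the cost.

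## IV. Migration with Exactly k Sites

For one site, a variant of Westbrook's coin-flip rule [4] suffices.

**Theorem 1.** *For $k=1$, there is a 9-competitive randomized algorithm that uses one site.*

*Proof.* Process new files one at a time. Suppose the aggregated files have total size $M$ and lie at $p$, and the new file has size $m$ and origin $o$. With probability $\pi=\min\{1,2m/(M+m)\}$, move the aggregated files to $o$. Otherwise move the new file to $p$.

Use the potential $3\sum_i m_i d(p_i,q_i)$, where $q_i$ is the offline position of file $i$. Arrivals and size reductions do not raise it. Let the offline solution move first, to its site $q$. This raises the potential by at most three times the offline cost.

If $m\le M$, our expected cost is at most $3m\,(d(p,q)+d(o,q))$. The expected change in potential is
$$3\big(\pi M-(1-\pi)m\big)\big(d(o,q)-d(p,q)\big)=3m\big(d(o,q)-d(p,q)\big).$$
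The sum is at most $6m\,d(o,q)$. If $m>M$, the sum is at most $4M\,d(o,q)\le 6m\,d(o,q)$. The offline solution paid $m\,d(o,q)$ for the new file, so the ratio is at most $3+6$. □

In the *generalized $h$-server problem*, server $j$ moves in its own metric space $X_j$. A request names one point in each space, and at least one server must visit its named point. Define $\mathrm{twr}_1(2)=2$ and $\mathrm{twr}_{j+1}(2)=2^{\mathrm{twr}_j(2)}$. We use the following result, which is needed only for Theorem 2.

**Fact** ([3, Theorems 1.4 and C.1]). *There is an absolute constant $c_0>0$ such that, for every $h\ge2$, there are finite sets $X_1,\dots,X_h\subset\mathbb R$ on which the generalized $h$-server problem has randomized competitive ratio at least $c_0\,\mathrm{twr}_{h-1}(2)$. This holds against an oblivious adversary, with an additive constant allowed.*

**Theorem 2.** *Let $k\ge3$ and $h=\lceil k/2\rceil$. There are a finite set $X\subset\mathbb R$ and a number $P\in(0,1)$ for which every randomized algorithm with $k$ sites has ratio $\Omega(\mathrm{twr}_{h-1}(2))$. This holds even if an additive constant is allowed and every file keeps exactly the fraction $P$ of its size from its second slot on.*

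*Proof.* Suppose that every such pair $(X,P)$ admits ratio $\gamma$. Scaling all file sizes lets us assume that the additive constant is at most 1. Scale the sets in the Fact so that positive distances are at least 1. Fix a horizon $s$, and let $W\ge2$ be at least $s$ times the largest of their diameters.

Form $X$ from translates of $X_1,\dots,X_h$ at mutual distance at least $W$. If $k$ is even, add a one-point set at distance at least $W$ from the others. Choose $P\le 1/W$ with $hs^2PW\operatorname{diam}(X)\le1$.

In slot 0, an *archive* of size $1/P$ arrives at each server's starting point, and at the extra point if there is one. Archives have size 1 afterwards. For request number $t\le s$, a file of size $W$ arrives in slot $t$ at each of the $h$ named points.

An offline solution moves the archives as the optimal servers move, leaves new files at their origins, and keeps all other files with the first archive. Some archive shares a site with a new file, so at most $k$ sites are used. Its cost exceeds the server optimum $\mathrm{OPT}$ by at most 1.

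Say that the online algorithm *deviates* if it moves a file in its arrival slot or takes an archive out of its own set. A deviation costs at least $W$. Before the first deviation, the archives serve every request, since otherwise $k+1$ points would be occupied.

Let servers copy the archives until the first deviation. From then on, let server 1 serve all requests, at total cost at most $W$. This server algorithm has expected cost at most $\gamma(\mathrm{OPT}+1)+1$ on all sequences of length at most $s$.

For each length, a randomized server algorithm is described by finitely many probabilities. A diagonal subsequence as $s\to\infty$ therefore gives one algorithm satisfying this bound for all lengths. Hence $\gamma\ge c_0\,\mathrm{twr}_{h-1}(2)$, and some pair $(X,P)$ does not admit half that ratio. □

## V. Three Online Algorithms

The three algorithms share one state and one set of actions. Each file carries an estimate of how far the offline solution has taken it from its origin. Files with equal estimates form groups, and several groups may share a site. We show that whenever there are too many sites, some random action pays for itself against every offline placement.

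Let $\tau\ge16$ be the least integer with
$$\tau\ge 16+2\ln\min\{2k,\ (81\tau)^b\}. \tag{1}$$
Then $\tau=O(L(k))$. Set
$$A=10^3,\quad C=10^6,\quad \sigma=10^7\tau,\quad H=303\,C\tau^2,\quad \beta=30\,\sigma H=O(\tau^3).$$
The *scales* are $0,d_0,\sigma d_0,\sigma^2d_0,\dots$. Write $r^+$ for the scale after $r$, and put $R(r)=101\tau r$. We use the notation $z^+=\max\{z,0\}$ only for parenthesized expressions, and write $\ln^+z=\max\{\ln z,0\}$.

### A. Grouping the Files

Each live file has a scale $r_i$, which starts at 0 and never decreases. The files of each scale are partitioned into *groups*. A group $u$ has a fixed center $x_u\in X$ and total size $M_u$. The group of file $i$ is $u(i)$, and empty groups are discarded. A file of scale 0 forms its own group, centered at its origin.

Fix a scale $r>0$. A group is *in range* of file $i$ if its center is within $100\tau r$ of $o_i$. Files belong only to groups in range. Writing $R_u=R(r)$ for a group of scale $r$, we have at every scale
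$$B(o_i,r_i)\subseteq B(x_u,R_u)\qquad(i\in u). \tag{2}$$

A file entering scale $r$ joins the largest group in range. If there is none, it founds a group centered at its origin. It then records $\Lambda_i=e^\tau M_{u(i)}$, which stays fixed while it has this scale. Define
$$h_i=\frac{d(o_i,x_{u(i)})}{100r},\qquad c_i=h_i+\ln^+\frac{\Lambda_i}{M_{u(i)}},\qquad G_r=\sum_{i:\,r_i=r}m_ic_i .$$
We call $c_i$ the *penalty* of file $i$. On entry it is at most $2\tau$.

A *transfer* moves a nonempty set $S$ of files, of total size $m(S)$, into one other group that is in range of them all. That group may be new, with any center. A *regrouping* is a transfer that lowers $G_r$ by at least $m(S)/10$.

After every change at scale $r$, we perform regroupings, with fixed tie-breaking, until none exists. This ends because $G_r\ge0$. The resulting grouping is called *stable*.

A *cell* is any set of files of scale $r$ whose origins have diameter at most $10r$. We use three observations.

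**(F1)** Enlarging a group does not raise the penalties of its files. If its size falls from $M$ to $M'$, the contribution of what remains rises by at most $M'\ln(M/M')\le M-M'$.

**(F2)** In a stable grouping, no transfer lowers the penalty of every transferred file by 2 or more. By (F1), such a transfer would lower $G_r$ by at least $m(S)$.

**(F3)** If a subset $S$ of a cell is transferred to a new group centered at one of its origins, each $i\in S$ gets penalty at most $0.1+\ln^+(\Lambda_i/m(S))$.

Call file $i$ *regular* if $h_i\le\tau/2-3$ and $\Lambda_i\ge e^{\tau/2}M_{u(i)}$.

**Lemma 1.** *In every stable grouping produced by these rules, each cell has the following properties.*

*(i) Its irregular files in any one group $u$ have total size at most $e^{6-\tau/2}M_u$.*

*(ii) Its regular files satisfy $\sum_i m_i/M_{u(i)}\le67$.*

*(iii) It does not contain two whole groups.*

*Proof.* (i) Fix $\Lambda>0$ and consider the files of the cell with $\Lambda/e<\Lambda_j\le\Lambda$. Let $i$ be the last of them to have entered the scale, and let $S$ be the others.

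Just before $i$ entered, the grouping was stable. Both $m_i$ and the size of every group in range of $i$ were then at most $e^{-\tau}\Lambda$. Each $j\in S$ either belonged to such a group or had $h_j>\tau-0.1$. In both cases $c_j\ge\tau-1$. By (F2) and (F3), $m(S)<e^{4-\tau}\Lambda$ at that time.

Sizes have not grown since. Adding $m_i$ and summing over $\Lambda,\Lambda/e,\Lambda/e^2,\dots$ shows that the files of the cell with $\Lambda_j\le\Lambda$ have total size at most $e^{5-\tau}\Lambda$. For $\Lambda=e^{\tau/2}M_u$, this is $e^{5-\tau/2}M_u$.

Next let $S$ be the files of $u$ in the cell with $h_j>\tau/2-3$. The transfer in (F3) lowers each of their penalties by at least $\tau/2-3.1-\ln(M_u/m(S))$. By (F2), $m(S)\le e^{5.1-\tau/2}M_u$. The two bounds together give (i).

(ii) For a regular file put $s_i=\ln M_{u(i)}-h_i$, so that $c_i=\ln\Lambda_i-s_i\ge\tau/2$. Let $i$ and $j$ be regular files of the cell in different groups. The group $u(j)$ is in range of $i$, and transferring $i$ there gives it penalty at most
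$$\max\{h_j+0.1,\ \ln\Lambda_i-s_j+0.1\}.$$
The first term is at most $c_i-2$. So (F2) gives $s_j\le s_i+2.1$. This also holds when $i$ and $j$ share a group.

Let $S$ be all the regular files of the cell, and let $s=\min_{i\in S}s_i$. By (F2) and (F3), some $i\in S$ satisfies $\ln m(S)\le s_i+2.1\le s+4.2$. Every $i\in S$ has $M_{u(i)}\ge e^s$. The sum in (ii) is therefore at most $e^{4.2}<67$.

(iii) Suppose groups $u$ and $v$ lie in the cell, with $M_u\ge M_v$. Transferring all of $u$ as in (F3) changes no logarithmic term and is not a regrouping. Hence some $i\in u$ has $h_i<0.2$, and every origin in the cell is within $30r$ of $x_u$.

Now transfer all of $v$ to $u$. Each term $h_j$ rises by at most $0.3$, and no logarithmic term rises. For a regular file of $v$, the logarithmic term falls by at least $\ln2$. By (i), regular files carry at least $3/4$ of $M_v$. Thus $G_r$ falls by at least $(\frac34\ln2-0.3)M_v>M_v/10$, contradicting stability. □

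### B. Placing the Groups

Each group has a position $p_u$, where all its files are stored. A new group starts at its center, and a file joining a group is shipped to the group's position. We maintain
$$d(p_u,x_u)\le4AR_u. \tag{3}$$
By (2), each file of $u$ is then within $4001R_u$ of its origin.

There are two kinds of *action*, each with a weight $w$.

- A *move* takes groups from a point $x$ to another point, preserving (3). It takes either one group, or all groups at $x$ whose scale is at least some threshold. Its weight is its cost.
- A *promotion* takes a file $i$ with $r_i<\operatorname{diam}(X)$ out of its scale, enters it in scale $r_i^+$, and restores stability. Its weight is $Hm_ir_i^+$.

Let $M_r(x)$ be the total size of the files of scale $r$ stored at $x$, and let $M_{>r}(x)$ be the total for larger scales. Let $M_r=\sum_xM_r(x)$. Define
$$V=\sum_{x}\sum_r R(r)\big(M_r(x)-M_{>r}(x)\big)^+,\qquad \Psi=AV+C\sum_{r>0}R(r)\,(G_r+2M_r).$$
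The term $V$ rewards storing files of different scales together. For an offline placement $q=(q_i)$, the potential is
$$\Phi(q)=\Psi+\sum_i m_i\Big[5\,d(p_i,q_i)+\beta\big(d(o_i,q_i)-r_i/\sigma\big)^+\Big]\ \ge0 .$$
An offline move raises $\Phi$ by at most $\beta+5$ times its cost. The *net cost* of an online operation is its cost plus the change in $\Phi(q)$.

**(F4)** Adding size $s$ of scale $r$ at a point raises $AV$ by at most $AR(r)s$. Removing it can raise only the terms of smaller scales, and raises $AV$ by at most $AR(r)s/(\sigma-1)\le R(r)s$.

**Lemma 2.** *For every $q$, arrivals, size reductions and regroupings have net cost at most 0. A promotion of file $i$ has net cost at most $w$, and at most $-14w$ if $d(o_i,q_i)>r_i$.*

*Proof.* A new file has scale 0 and $p_i=q_i=o_i$, so it contributes nothing.

Suppose size $s$ disappears from scale $r>0$, and write $R=R(r)$. By (F1) and (F4), $\Psi$ changes by at most $Rs+CR(s-2s)\le0$. At scale 0 it does not change. The terms involving $q$ do not rise.

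A regrouping of total size $s$ ships each file at most $8002R$. Its cost, the change in the terms $5m_id(p_i,q_i)$, and the change in $AV$ add up to at most
$$(6\cdot8002+1001)Rs\le 5\cdot10^4Rs .$$
The term $CRG_r$ falls by at least $10^5Rs$, which covers this.

For a promotion from $r$ to $r^+$, leaving scale $r$ does not raise $\Psi$. Shipping the file and entering scale $r^+$ contribute at most
$$\big(5\cdot10^4+C(2\tau+2)\big)R(r^+)\,m_i\le3C\tau R(r^+)\,m_i=w .$$
The term with coefficient $\beta$ never rises. If $d(o_i,q_i)>r$, then $d(o_i,q_i)\ge r^+/\sigma$, including when $r=0$. That term then falls by $\beta m_i(r^+-r)/\sigma\ge15w$. □

### C. Counting the Sites

A *belief* consists of a probability distribution $\mu_i$ on $X$ for each live file, and a nonnegative vector $y$ with $\mu_i(x)\le y(x)$ for all $i$ and $x$. Write $y(S)=\sum_{x\in S}y(x)$ and $|y|=y(X)$. A placement with $k$ sites gives a belief with $|y|=k$.

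The net cost of an action under a belief is its expected net cost when each $q_i$ has law $\mu_i$. This is an affine function of the belief. The action is *profitable* if its net cost is at most $-w/2$.

*In Lemmas 3–5, all groupings are stable, and we fix a belief with $|y|\le k$ under which no action is profitable.* Since no promotion is profitable, Lemma 2 gives
$$y\big(B(o_i,r_i)\big)\ \ge\ \mu_i\big(B(o_i,r_i)\big)\ \ge\ 0.9\qquad\text{for every live file }i. \tag{4}$$

A group $u$ of positive scale is *crowded* if another group of the same scale is positioned within $100R_u$ of $p_u$.

**Lemma 3.** *There are at most $200|y|$ crowded groups.*

*Proof.* For each scale $r>0$, choose a maximal set $Z_r$ of origins of its files with pairwise distances greater than $5r$. Assign each file to a nearest point of $Z_r$. This partitions the files into cells.

By (4), $|Z_r|\le2k$. The cells that meet a group $u$ have their centers in $B(x_u,101\tau r)$, so the doubling property bounds their number by $(81\tau)^b$. By (1) and Lemma 1(i), regular files therefore carry at least $3/4$ of the size of every group.

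Call a cell *crowded* if its center is within $9000R(r)$ of another point of $Z_r$. Suppose $u$ is crowded because of $v$. The origins of their files have diameter at most $8102R(r)$. By Lemma 1(iii), these files meet at least two cells. So every cell that meets $u$ is crowded. Summing Lemma 1(ii) over crowded cells gives
$$\#\text{crowded groups}\ \le\ 90\cdot\#\text{crowded cells}. \tag{5}$$

To count crowded cells, scan the balls $B(z,r)$ with $z\in Z_r$ in order of increasing $r$. Keep a ball if it is disjoint from those already kept. Let $F$ be the set of kept centers. By (4), $|F|\le\frac{10}{9}|y|$. Every $z\in Z_r$ has a *proxy* in $F$ within distance $2r$.

Fix $r$, and let $Q$ be the proxies of the crowded cells of scale $r$. They are distinct and more than $r$ apart. Each has a *partner* in $Q$ within distance $9000R(r)+4r\le\sigma r/5$.

Let $\nu(\rho)$ be the largest size of a subset of $F$ with pairwise distances greater than $\rho$. Let $Y$ attain $\nu(\sigma r/2)$, and let $Q_0$ be the points of $Q$ within $r/2$ of $Y$.

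Two points of $Q_0$ lie near different points of $Y$, so they are more than $\sigma r/2-r>2\sigma r/5$ apart. Their partners are therefore distinct and lie outside $Q_0$. Hence $|Q\setminus Q_0|\ge|Q|/2$. The set $Y\cup(Q\setminus Q_0)$ has pairwise distances greater than $r/2$, which gives
$$|Q|\le2\big(\nu(r/2)-\nu(\sigma r/2)\big).$$
Summed over all scales, this telescopes to at most $2|F|\le\frac{20}{9}|y|$. Now apply (5). □

Call a site $x$ *simple* if the largest scale stored there is positive and a group of that scale at $x$ is not crowded. This *top group* is then the only group of its scale at $x$. Let $R_x$ be its value of $R_u$, and put $B_x=B(x,5R_x)$.

**Lemma 4.** *(i) Every group satisfies $d(p_u,x_u)\le AR_u$.*

*(ii) Every file $i$ stored at a simple site $x$ satisfies $B(o_i,r_i)\subseteq B_x$.*

*(iii) Distinct simple sites satisfy $d(x,x')>100\min\{R_x,R_{x'}\}$.*

*Proof.* (i) Let $\delta=d(p_u,x_u)>R_u$, and consider moving $u$ to its center. By (2) and (4), the expected distance from each of its files to $q_i$ changes by at most
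$$0.9(2R_u-\delta)+0.1\delta=1.8R_u-0.8\delta .$$
Suppose $\Psi$ rises by at most $\theta R_uM_u$. The net cost is then at most $M_u((9+\theta)R_u-3\delta)$. The move is not profitable, so
$$\delta\le(9+\theta)R_u/2.5 . \tag{6}$$
By (F4) we may take $\theta=A+1$, which proves (i).

(ii) If $u$ is the top group of a simple site, its term $R_uM_u$ in $V$ vanishes when it leaves. At most the same amount appears at its destination. So we may take $\theta=1$ in (6), giving $d(p_u,x_u)\le4R_u$. With (2), this proves the claim for the top group. For any other group $v$ at $x$, part (i) puts the balls of its files within $(A+1)R_v\le R_x$ of $x$.

(iii) For equal scales this follows from the definition of crowding. Let $x'$ have the smaller top scale $r'$, put $R'=R_{x'}$, and suppose $\delta=d(x,x')\le100R'$. Since the top group of $x'$ is not crowded, no group of scale $r'$ lies at $x$.

Let $M'$ be the size of that top group, and let $M=M_{>r'}(x)>0$. If $M'\le M$, move that group to $x$. Otherwise move all groups of scale greater than $r'$ from $x$ to $x'$. By (i), either move preserves (3).

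Put $s=\min\{M,M'\}$. In both cases, the terms of $V$ at scales above $r'$ keep their sum. Those at scale $r'$ fall by $R's$, and those below rise by at most $R's/(\sigma-1)$. The net cost is thus at most
$$s\,(6\delta-AR'+R')\le-s\delta/2 .$$
The move is profitable, a contradiction. □

**Lemma 5.** *The number of sites is at most $214|y|$.*

*Proof.* By (4), at most $2|y|$ sites hold only files of scale 0. By Lemma 3, at most $200|y|$ sites hold a crowded group. It remains to bound the number of simple sites by $12|y|$.

*A forest on the simple sites.* For a simple site $v$, consider the simple sites $x$ with $R_x>R_v$ and $d(v,x)\le7R_x$. If there are any, let the parent of $v$ be the one with smallest $R_x$. It is unique by Lemma 4(iii).

Suppose $B_v$ meets $B_x$, where $v\ne x$ and $R_v\le R_x$. We claim that $v$ is a descendant of $x$. Lemma 4(iii) gives $R_v<R_x$, so $d(v,x)\le6R_x$.

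Let $v'$ be $v$ or an ancestor of $v$, with $R_{v'}<R_x$. Then $d(v,v')\le7R_x/(\sigma-1)\le R_x$. So $x$ is a candidate parent of $v'$, and the parent of $v'$ is either $x$ or has smaller scale than $x$. Following parents from $v$ must therefore reach $x$.

*Sites with one child.* Let $x$ have exactly one child $x'$, and put $\delta=d(x,x')$. Then $100R_{x'}<\delta\le7R_x$. Summing distances along the forest shows that every descendant $v$ of $x$ satisfies
$$B_v\subseteq B(x',9R_{x'})\subseteq B(x',\delta/10). \tag{7}$$

Consider moving to $x'$ all groups at $x$ with $R_u\ge\delta/(3A)$, and let $M$ be their total size. They include the top group, and Lemma 4(i) shows that the move preserves (3).

At the scales that move, the sum of the terms of $V$ does not rise, because the positive part is subadditive. At smaller scales it rises by at most
$$M\cdot\frac{\delta}{3A}\cdot\frac{\sigma}{\sigma-1}\le\frac{M\delta}{2A}.$$

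Suppose every moved file had $\mu_i(B(x',\delta/10))\ge0.8$. Its expected distance to $q_i$ would then change by at most $0.8(-0.8\delta)+0.2\delta=-0.44\delta$. The net cost would be at most $(1+0.5-2.2)M\delta$, making the move profitable.

So some moved file has less than $0.8$ of its belief in that ball. By (4) and Lemma 4(ii), the set
$$D_x=B_x\setminus B(x',\delta/10)$$
satisfies $y(D_x)\ge0.1$.

*The count.* For a leaf put $D_x=B_x$, so that $y(D_x)\ge0.9$. By the claim and (7), the sets $D_x$ of leaves and of sites with one child are pairwise disjoint. There are thus at most $10|y|$ such sites, of which at most $2|y|$ are leaves. A forest has no more nodes with several children than it has leaves. The total is at most $12|y|$. □

### D. The Randomized Group Migration (RGM) Algorithm

Let $N$ denote the current number of sites. The next lemma removes the need to know a belief.

**Lemma 6.** *Suppose all groupings are stable, $1\le\kappa\le k$ and $N>214\kappa$. There is a distribution $\pi$ over actions such that, under every belief with $|y|\le\kappa$,*
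$$\mathbb E_\pi[\text{net cost}]\le-\tfrac12\,\mathbb E_\pi[w].$$
*Each action in its support has net cost at most $10w$ under every belief.*

*Proof.* Consider the finitely many actions that are profitable under some belief. By Lemma 5, each belief with $|y|\le\kappa$ makes one of them profitable. These beliefs form a nonempty compact polytope, and the net cost plus $w/2$ is affine on it. The minimax theorem gives $\pi$.

A promotion has net cost at most $w$ by Lemma 2. For a move, the part of the net cost that depends on the belief lies in $[-5w,5w]$. Its net cost is negative under one belief, and hence at most $10w$ under any other. □

The distribution $\pi$ solves a linear program that depends only on the current state.

**Algorithm 1** RGM, in each time slot

```
1: Update file sizes, discard dead files, and restore stability;
2: Give each new file scale 0 and leave it at its origin;
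3: while N > 214k do
4:     Compute the distribution π of Lemma 6 with κ = k;
5:     Draw an action from π and perform it;
```

**Theorem 3.** *On every finite metric, RGM almost surely ends each slot with at most $214k$ sites. Its expected cost is at most $(\beta+5)\,\mathrm{OPT}_k=O(L(k)^3)\,\mathrm{OPT}_k$.*

*Proof.* Fix an optimal offline solution, and let it move between lines 2 and 3. Lines 1 and 2 have net cost at most 0, by Lemma 2. The offline move raises $\Phi$ by at most $\beta+5$ times its cost. The resulting placement is a belief with $|y|\le k$. By Lemma 6, each iteration of the loop has conditional expected net cost at most 0.

Since $\Phi\ge0$, the expected cost of any number of iterations is at most the value of $\Phi$ when the loop starts. Only finitely many promotions are possible in a slot, and every move costs at least $d_0$ times the smallest live size. So the loop ends almost surely. By Fatou's lemma, its total expected net cost is at most 0.

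Initially $\Phi=0$. Summing over the slots proves the theorem. □

### E. A Deterministic Algorithm

**Theorem 4.** *On every finite metric, a deterministic online algorithm with at most $214^2k$ sites has cost $O(L(k)^6)\,\mathrm{OPT}_k$.*

*Proof.* The input so far determines the distribution of RGM's placement $q$ at the end of the current slot. Let $\mu_i$ be the law of $q_i$, and let $y(x)$ be the probability that RGM occupies $x$. This is a belief with $|y|\le214k$.

Maintain a second copy of the state, with parameters chosen for $214k$ in place of $k$. In each slot, execute lines 1 and 2. Then perform actions that are profitable under this belief until none remains.

This process ends, because promotions are finite in number and each move lowers $\mathbb E\,\Phi(q)$ by at least its cost. Lemma 5 then bounds the number of sites by $214^2k$.

The second state is deterministic, and $\mathbb E\,\Phi(q)$ rises only when RGM moves. It then rises by $O(L(214k)^3)$ times RGM's expected cost. Since $L(214k)=O(L(k))$, Theorem 3 gives the bound. □

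### F. Site Fees

Now remove the limit on the number of sites. Instead, every site pays a fee $f_t\ge0$ in slot $t$, announced at the start of the slot. The online and offline solutions both pay transfer costs and fees.

**Theorem 5.** *On every $n$-point metric, the problem with site fees has an $O(L(n)^3)$-competitive randomized algorithm.*

*Proof.* Choose the parameters for $k=n$. In slot $t$, execute lines 1 and 2, and then run the following process for one unit of virtual time. If $N<215$, do nothing. Otherwise take $\pi$ from Lemma 6 with $\kappa=N/215$, and trigger each action $a$ at rate
$$2f_tN\,\pi(a)/\mathbb E_\pi[w].$$
Only finitely many states are reachable within the slot, so this is a finite Markov chain.

Let the offline solution use $k_t$ sites in this slot. We bound the sum of $f_tN$ and the expected rate of net cost in three cases.

- If $N<215$, the sum is at most $215f_tk_t$, because $k_t\ge1$ whenever a file is live.
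- If $N\ge215$ and $k_t\le N/215$, the rate of net cost is at most $-f_tN$. The sum is at most 0.
- If $N\ge215$ and $k_t>N/215$, the rate is at most $20f_tN$. The sum is at most $4515f_tk_t$.

Integrating over the slot, the expected net cost plus $f_t\,\mathbb E\int_0^1N\,ds$ is at most $4515f_tk_t$.

As the real placement for slot $t$, use a placement with the fewest sites visited during this unit of time. Its fee is at most $f_t\int_0^1N\,ds$. The real transfer cost is at most the virtual one, by the triangle inequality and because sizes never grow. Summing over the slots gives the ratio $\max\{\beta+5,\,4515\}$. □

## VI. Concluding Remarks

When sites carry their own data, a strict limit on their number can force a tower-type competitive ratio. Under metric transfer prices, relaxing the limit by a constant factor gives a polylogarithmic ratio on every network and a constant ratio in bounded dimension, for arbitrary retention.

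The constants here are large, and we have not bounded the running time. We do not know whether $O(k)$ sites allow a constant ratio on every metric, or how far the factor 214 can be reduced. The unequal storage prices and upload capacities of [1] remain open for several sites.
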